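# A Short Consistency Proof for the Multivariate Cluster Elastic Net

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, self-contained proof of the high-dimensional error bound of Price and Sherwood for the multivariate cluster elastic net. The original proof bounds three deterministic terms in a gradient separately. These terms sum to zero, so the bound follows from one inner product with the optimality equation. The argument improves the leading constant from 48 to 19, removes two hypotheses on the design, and applies to every value of the fusion parameter. One correction to the original statement is needed: the cone in its restricted eigenvalue assumption is printed without the factor 3 that its proof requires. We show that the statement is false without a factor, and that the factor $3/2$ is enough.

## 1. Introduction

Suppose that $r$ responses and $p$ covariates are recorded for $n$ observations, and that

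$$
Y=XB^*+E. \tag{1}
$$

Here $X\in\mathbb R^{n\times p}$ is a fixed design with columns $X_j$, the coefficient matrix $B^*=(\beta^*_{jk})\in\mathbb R^{p\times r}$ has columns $\beta_k^*$, and the error matrix $E\in\mathbb R^{n\times r}$ has columns $\epsilon_k$. Matrix norms $\|\cdot\|_q$ are entrywise, and $\langle A,B\rangle=\operatorname{tr}(A^TB)$.

Price and Sherwood (2017) introduced the multivariate cluster elastic net (MCEN), building on the cluster elastic net of Witten et al. (2014). It combines a lasso penalty with a quadratic penalty that pulls together the fitted values of responses in the same cluster. Their main theorem states that, for known clusters and an $s$-sparse $B^*$, the estimation error is of order $\sqrt{s\log(rp)/n}$. Their proof compares the estimator with a shrunken version $\acute B$ of $B^*$. It vectorizes the problem, invokes the general theorem of Negahban et al. (2012), and splits the gradient at $\acute B$ into four terms, each with its own bound. Throughout, we refer to the arXiv version of their paper.

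We keep their comparison point $\acute B$, their triangle inequality and their union bound. The simplification is that the gradient at $\acute B$ equals $-X^TE/n$ exactly. This is immediate in matrix form, where the design multiplies the coefficients on the left and the clustering multiplies them on the right. Projection matrices were used to write cluster penalties by Jacob et al. (2008). The remaining step is the lasso cone argument of Bickel et al. (2009), run from the optimality equation as in Koltchinskii et al. (2011). We write that step out in full.

Other work treats related combinations of $L_1$ and quadratic penalties. Hebiri and van de Geer (2011) obtained bounds for a general quadratic penalty by comparing the estimator with the true coefficients. In their Theorem 1 the gradient of that penalty enters the bound and enlarges the set in the restricted eigenvalue condition, whereas here the cone does not depend on the quadratic penalty. Sherwood and Price (2021) analyzed a different estimator, which fuses coefficients rather than fitted values.

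Section 2 states the results, including the correction to the cone. Section 3 compares the two proofs. All proofs are in the Appendix. The whole proof of the main theorem consists of identity (3) and Appendix A.1.

## 2. Least Squares Model

### 2.1 Method

Fix a partition $D_1,\dots,D_Q$ of $\{1,\dots,r\}$ and tuning parameters $\delta>0$ and $\gamma\ge0$. The MCEN estimator with known clusters, $\bar B$, is any minimizer over $B=(\beta_1,\dots,\beta_r)$ of

$$
\frac1{2n}\|Y-XB\|_2^2+\frac{\gamma}{2n}\sum_{q=1}^Q\frac1{|D_q|}\sum_{l,m\in D_q}\|X(\beta_l-\beta_m)\|_2^2+\delta\|B\|_1. \tag{2}
$$

Let $M=M^T=M^2$ be the $r\times r$ projection that subtracts cluster means. Thus, for $l\in D_q$, column $l$ of $BM$ is $|D_q|^{-1}\sum_{m\in D_q}(\beta_l-\beta_m)$. Any vectors $v_1,\dots,v_d$ with mean $\bar v$ satisfy $d^{-1}\sum_{l,m}\|v_l-v_m\|_2^2=2\sum_l\|v_l-\bar v\|_2^2$, so (2) equals

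$$
\frac1{2n}\|Y-XB\|_2^2+\frac\gamma n\|XBM\|_2^2+\delta\|B\|_1. \tag{3}
$$

### 2.2 Theoretical Results

Let $S=\{(j,k):\beta^*_{jk}\ne0\}$, and suppose that $|S|\le s$ and $rp\ge2$. Write $A_S$ for the matrix that agrees with $A$ on $S$ and is zero elsewhere. For $L\ge1$ define the cone

$$
\mathcal C(L)=\{A\in\mathbb R^{p\times r}:\|A_{S^c}\|_1\le L\|A_S\|_1\}.
$$

We label the assumptions as Price and Sherwood do, making the cone constant explicit. The constants $\sigma$, $\kappa$, $\acute b$ and $\rho_{\max}$ are positive.

- **A1.** $\|X_j\|_2^2\le n$ for every $j$.
- **A2.** Each $\epsilon_k$ has mean zero, and $P(|a^T\epsilon_k|>t)\le2\exp\{-t^2/(2\sigma^2)\}$ for all unit vectors $a$ and all $t>0$.
- **A3($L$).** $n^{-1}\|XA\|_2^2\ge\kappa\|A\|_2^2$ for every $A\in\mathcal C(L)$.
- **A4.** $\|\beta_l^*-\beta_m^*\|_2\le\acute b$ whenever $l$ and $m$ share a cluster.
- **A5.** $\beta_l^*$ and $\beta_m^*$ have the same support whenever $l$ and $m$ share a cluster.
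- **A6.** For each cluster, the principal submatrix of $X^TX/n$ indexed by its active covariates has largest eigenvalue at most $\rho_{\max}$.

The original proof needs A3(3), because the result it invokes requires curvature on $\mathcal C(3)$ (Negahban et al., 2012, equation (17) and Definition 2). We need only A3(3/2), which follows from A3(3) with the same $\kappa$. Set

$$
\lambda=\sigma\sqrt{\frac{\log(rp)}n}.
$$

**Theorem 1.** *Assume A1, A2, A3(3/2), A4 and A5, and let $\delta=16\lambda$. With probability at least $1-2(rp)^{-7/2}$, for every $\gamma\ge0$ and every minimizer $\bar B$ of (2),*

$$
\|\bar B-B^*\|_2\le\sqrt s\left(\frac{19\lambda}{\kappa}+\frac{2\gamma\acute b}{1+2\gamma}\right). \tag{4}
$$

*In particular, for any $\rho_{\max}>0$ and any $\gamma\le 5\lambda/(4\rho_{\max}\acute b)$,*

$$
\|\bar B-B^*\|_2\le\sigma\sqrt{\frac{s\log(rp)}n}\left(\frac{19}\kappa+\frac{5}{2\rho_{\max}}\right). \tag{5}
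$$

Inequality (5) is the theorem of Price and Sherwood, with their $\delta$ and their range of $\gamma$. In their notation we have $c_3=19$ in place of 48, and the same $c_4=5/2$. The probability is the one reached in their proof. It equals $1-c_1\exp(-c_2n\delta^2)$ for $c_1=2$ and $c_2=7/(512\sigma^2)$. We use neither A6 nor their hypothesis that the expected Gram matrix is positive definite.

The cone printed by Price and Sherwood is $\mathcal C(1)$. The next result shows that the theorem cannot be proved with this cone, even if $c_1,\dots,c_4$ may depend on $\sigma$, $\kappa$, $\acute b$ and $\rho_{\max}$.

**Theorem 2.** *There is a sequence of models (1), with $r=s=1$, $p=n-1$ and $X^TX$ positive definite, that satisfies A1, A2, A3(1) and A4–A6 with $\sigma=\acute b=\rho_{\max}=1$ and $\kappa=2^{-14}$, and for which the choice $\delta=16\lambda$ gives*

$$
P\left(\|\bar B-B^*\|_2\ge1\right)\to1\qquad\text{as }n\to\infty.
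$$

If the printed cone is kept, the rate can be recovered by increasing $\delta$ instead.

**Corollary 3.** *Assume A1, A2, A3(1) and A4–A6. Let $h=\max\{1,\sqrt{\rho_{\max}/\kappa}\}$ and $\delta=16h\lambda$. Then the conclusions of Theorem 1 hold with $76h$ in place of $19$.*

Theorem 2 and Corollary 3 concern only the printed cone and play no part in the proof of Theorem 1.

## 3. Discussion

The saving over the original proof can be seen term by term. Let $R=X^TX/n$. In matrix form, the three deterministic gradient terms in Appendix A.4 of Price and Sherwood (2017) are

$$
-\frac{2\gamma}{1+2\gamma}RB^*M,\qquad 2\gamma RB^*M,\qquad-\frac{4\gamma^2}{1+2\gamma}RB^*M.
$$

Bounding them separately is the longest part of that proof. It is also the reason that proof needs A6, and needs $\gamma$ to be small before it can control $\bar B-\acute B$. Since the terms sum to zero, those estimates are unnecessary. Our proof also does without the Kronecker products, the population minimization problem defining $\acute B$, and the general theory of decomposable regularizers.

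The cancellation occurs because the penalty acts on fitted values, so it has the same Gram matrix as the loss. For a penalty on differences of coefficients, the analogue of $\acute B$ depends on the design and need not be sparse. Like the original theorem, our result treats the clusters as known.

## Appendix

### A.1. Proof of Theorem 1

Let $R=X^TX/n$ and $W=X^TE/n$. By A1 and A2, each entry of $W$ exceeds $3\lambda$ in absolute value with probability at most $2\exp\{-9n\lambda^2/(2\sigma^2)\}=2(rp)^{-9/2}$. Hence $\|W\|_\infty\le3\lambda$ with probability at least $1-2(rp)^{-7/2}$. We work on this event.

Define

$$
\acute B=B^*-\frac{2\gamma}{1+2\gamma}B^*M,\qquad\Delta=\bar B-\acute B.
$$

Entry $(j,l)$ of $B^*M$ is the average of $\beta^*_{jl}-\beta^*_{jm}$ over $m$ in the cluster of $l$. It is zero off $S$ by A5, and at most $\acute b$ in absolute value by A4. Therefore $\acute B$ vanishes off $S$, and

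$$
\|\acute B-B^*\|_2\le\frac{2\gamma}{1+2\gamma}\,\acute b\sqrt s. \tag{6}
$$

The smooth part of (3) has gradient $RB(I+2\gamma M)-RB^*-W$. Since $M^2=M$, we have $B^*=\acute B(I+2\gamma M)$. The optimality equation for $\bar B$ is therefore

$$
R\Delta(I+2\gamma M)=W-\delta G, \tag{7}
$$

where $G$ is a subgradient of $\|\cdot\|_1$ at $\bar B$. That is, $|G_{jk}|\le1$ and $G_{jk}\bar B_{jk}=|\bar B_{jk}|$. Off $S$ we have $\Delta_{jk}=\bar B_{jk}$, and so $G_{jk}\Delta_{jk}=|\Delta_{jk}|$. Taking the inner product of (7) with $\Delta$ gives

$$
\frac1n\|X\Delta\|_2^2+\frac{2\gamma}n\|X\Delta M\|_2^2=\langle W-\delta G,\Delta\rangle\le(\delta+3\lambda)\|\Delta_S\|_1-(\delta-3\lambda)\|\Delta_{S^c}\|_1. \tag{8}
$$

The left side is nonnegative and $\delta=16\lambda$, so $\Delta\in\mathcal C(19/13)\subseteq\mathcal C(3/2)$. By A3(3/2), (8) and the Cauchy–Schwarz inequality,

$$
\kappa\|\Delta\|_2^2\le19\lambda\|\Delta_S\|_1\le19\lambda\sqrt s\,\|\Delta\|_2.
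$$

Thus $\|\Delta\|_2\le19\lambda\sqrt s/\kappa$, and adding (6) proves (4). Inequality (5) follows because its condition on $\gamma$ gives $2\gamma\acute b\le5\lambda/(2\rho_{\max})$. ∎

### A.2. Proof of Theorem 2

We make each inactive covariate a multiple of the active one plus an orthogonal vector. Designs of this kind were studied for the noiseless lasso by van de Geer (2017, Section 11).

Let $u_1,\dots,u_p$ be an orthonormal basis of the vectors in $\mathbb R^n$ whose entries sum to zero. Put $\tau=63/64$ and

$$
X_1=\frac{\sqrt n}2u_1,\qquad X_j=\frac{\sqrt n}2(\tau u_1+u_j)\quad(j\ge2).
$$

Take $\beta^*=(1,0,\dots,0)^T$ and $\epsilon\sim N(0,I_n)$. As there is only one response, subscripts on coefficient vectors now denote coordinates. The columns of $X$ are linearly independent. They are also centered, so centering $Y$ would not change the estimator. Assumptions A1, A2 and A4–A6 are immediate. If $\sum_{j\ge2}|\theta_j|\le|\theta_1|$, then

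$$
\frac1n\|X\theta\|_2^2=\frac14\Big(\theta_1+\tau\sum_{j\ge2}\theta_j\Big)^2+\frac14\sum_{j\ge2}\theta_j^2\ge\frac{(1-\tau)^2}4\|\theta\|_2^2,
$$

which is A3(1) with $\kappa=2^{-14}$.

The variables $z_j=u_j^T\epsilon/\sqrt n$ are independent $N(0,1/n)$, and $\lambda=\sqrt{\log(p)/n}$. With probability tending to one,

$$
\max_j|z_j|\le\delta\qquad\text{and}\qquad N:=\#\{j\ge2:z_j\ge3\lambda/4\}\ge\sqrt n. \tag{9}
$$

The first claim is a union bound. For the second, the Gaussian tail gives $P(z_j\ge3\lambda/4)=p^{-9/32-o(1)}$. Hence $N$ is binomial with mean $p^{23/32-o(1)}$, which is of larger order than $\sqrt n$, and Chebyshev's inequality applies.

Suppose that (9) holds and that the estimator has $\bar\beta_1>0$. The fusion penalty vanishes when $r=1$, so $X^T(Y-X\bar\beta)/n=\delta g$, where $g$ is a subgradient of $\|\cdot\|_1$ at $\bar\beta$ and $g_1=1$. The first of these equations, and the $j$th minus $\tau$ times the first, give

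$$
\bar\beta_1+\tau\sum_{j\ge2}\bar\beta_j=1+2z_1-4\delta<1, \tag{10}
$$

$$
\bar\beta_j=2z_j-4\delta(g_j-\tau)\qquad(j\ge2). \tag{11}
$$

No $\bar\beta_j$ with $j\ge2$ is negative, because $g_j=-1$ would make the right side of (11) positive. Also, $g_j\le1$ gives $\bar\beta_j\ge2z_j-\lambda$. Therefore

$$
\sum_{j\ge2}\bar\beta_j\ge\frac{N\lambda}2\ge\frac{\sqrt{\log p}}2,
$$

which contradicts (10) for large $n$. So, for large $n$, the event (9) forces $\bar\beta_1\le0$, and hence $\|\bar\beta-\beta^*\|_2\ge1$. ∎

### A.3. Proof of Corollary 3

The derivations of (6) and (8) use neither A3 nor the value of $\delta$. Take $\delta=16h\lambda$. Since $h\ge1$,

$$
\frac{\delta+3\lambda}{\delta-3\lambda}=1+\frac6{16h-3}\le1+\frac1{2h}.
$$

Thus (8) shows that $A=\Delta+\Delta_S/(2h)$ lies in $\mathcal C(1)$, and clearly $\|A\|_2\ge\|\Delta\|_2$. Applying A3(1) to $A$, and A6 to each column of $\Delta_S$, gives

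$$
\frac{\|X\Delta\|_2}{\sqrt n}\ge\sqrt\kappa\,\|A\|_2-\frac{\sqrt{\rho_{\max}}}{2h}\|\Delta_S\|_2\ge\frac{\sqrt\kappa}2\|\Delta\|_2.
$$

Now (8) yields $(\kappa/4)\|\Delta\|_2^2\le19h\lambda\sqrt s\,\|\Delta\|_2$. Hence $\|\Delta\|_2\le76h\lambda\sqrt s/\kappa$, and adding (6) gives the result. ∎
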